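# How Many Ratios Must Be Tried? Lower Bounds for the Directed Densest Subgraph Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Charikar showed that the Kannan–Vinay density of a directed graph on $n$ vertices can be computed from $O(n^2)$ linear programs, one for each ratio between the sizes of the two vertex sets. We determine how many of these programs an adaptive algorithm needs if it sees the graph only through their optimal vertex variables and their two dual prices. The answer is $\Theta(n^{4/3})$ for unweighted graphs, and $\Theta(\min\{n^{4/3}W^{1/3},n^2\})$ for integer edge weights up to $W$. We then consider unrestricted algorithms. Assuming the Strong Exponential Time Hypothesis, none runs in time $O(n^{2-\epsilon})$ on graphs with at most $n$ edges and integer edge weights up to $n^3$. With such weights, the undirected problem is solvable in almost linear time.

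## 1 Introduction

A subgraph of maximum average degree in an undirected graph can be found with logarithmically many maximum flow computations [9]. For polynomially bounded edge weights this takes almost linear time [7]. Kannan and Vinay [12] defined a density for directed graphs in terms of two vertex sets $S$ and $T$. Charikar [6] proved that it too can be maximized in polynomial time, with or without edge weights. His algorithm solves a separate linear program for each of the $O(n^2)$ values of $|S|/|T|$.

Later exact algorithms have kept the search over ratios. Khuller and Saha [13] replaced the linear programs by flow computations. Ma et al. [15, 16] use the solution for one ratio to discard others. This works very well in practice, but the worst case bound recorded for the number of ratios is still $n^2$ [18]. In this paper we ask how much of the search is necessary.

### 1.1 Definitions and Notation

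Let $G$ be a directed graph with nonnegative edge weights, and let $e(S,T)$ be the total weight of the edges from $S$ to $T$. The *size* of the pair $(S,T)$ is $(|S|,|T|)$. We write $[s]=\{1,\dots,s\}$.

**Definition 1.** *The density $d(G)$ is the maximum of $e(S,T)/\sqrt{|S||T|}$ over nonempty vertex sets $S,T$.*

All graphs that we construct are bipartite, with edges going from *sources* to *sinks*. In them we always take $S$ among the sources and $T$ among the sinks.

For $c>0$, Charikar's program $LP(c)$ is

$$\max \sum_{ij} w_{ij}x_{ij}\quad\text{subject to}\quad x_{ij}\le\sigma_i,\quad x_{ij}\le\tau_j,\quad \sum_i\sigma_i\le\sqrt c,\quad \sum_j\tau_j\le\frac1{\sqrt c},$$

with all variables nonnegative. Decomposing $(\sigma,\tau)$ into level sets, as in [6], turns it into a packing problem. We choose multipliers $y_{S,T}\ge0$ with $\sum y_{S,T}|S|\le\sqrt c$ and $\sum y_{S,T}|T|\le1/\sqrt c$, and maximize $\sum y_{S,T}\,e(S,T)$. Conversely, a packing gives $\sigma=\sum y_{S,T}1_S$ and $\tau=\sum y_{S,T}1_T$.

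The dual minimizes $\gamma\sqrt c+\delta/\sqrt c$ over *valid prices*, meaning $\gamma,\delta\ge0$ with

$$e(S,T)\le\gamma|S|+\delta|T|\qquad\text{for all }S,T.$$

A pair that attains equality is *tight*.

**Definition 2.** *The envelope of $G$ is $\varphi_G(c)=\sqrt c\cdot OPT(LP(c))$, the minimum of $\gamma c+\delta$ over valid prices.*

Thus $\varphi_G$ is the least nonnegative, nondecreasing, concave function on $(0,\infty)$ that lies above all points $(|S|/|T|,\ e(S,T)/|T|)$. Each breakpoint is one of these points. The optimal prices for $c$ are the supporting lines at $c$, and $d(G)=\max_c\varphi_G(c)/\sqrt c$.

**Definition 3.** *A ratio query is a number $c>0$. An answer consists of optimal vertex variables $(\sigma,\tau)$ and optimal prices $(\gamma,\delta)$ for $LP(c)$. A ratio algorithm accesses $G$ only through adaptive ratio queries, and must work for any choice of answers.*

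An answer determines the optimal value. It also determines the level sets of the solution and their weights, since these pairs are tight.

In Sections 2 and 3 we show that the optimal number of ratio queries is $\Theta(\min\{n^{4/3}W^{1/3},n^2\})$ for weights in $\{0,\dots,W\}$. In Section 4 we drop the restriction on the algorithm and prove a nearly quadratic time lower bound for sparse weighted graphs. That bound assumes the Strong Exponential Time Hypothesis (SETH) [10]: for every $\epsilon>0$ there is an $\ell$ such that $\ell$-SAT on $N$ variables has no $O(2^{(1-\epsilon)N})$ time algorithm.

The closest lower bounds in the literature concern parametric minimum cuts. Carstensen [5] and Allman, Lo and McCormick [1] obtain exponentially many optimal cuts by choosing how each capacity depends on the parameters. We have no such freedom, since every source costs $\gamma$ and every sink costs $\delta$.

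## 2 Upper Bound on the Number of LPs

We first bound the number of breakpoints. The argument is of the kind used by Jarník [11] and Andrews [2] for lattice points in convex position.

**Lemma 1.** *If the weights are integers with sum $m\ge1$, then $\varphi_G$ has $O(\min\{(n^2m)^{1/3},n^2\})$ breakpoints.*

*Proof.* There are at most $n^2$ ratios. For the other bound, fix powers of two $A,B\le n$. Suppose that $b\ge3$ breakpoints come from pairs with $A\le|S|<2A$ and $B\le|T|<2B$. They lie in a rectangle of area $2Am/B^2$.

Any three of them span a triangle of area at least $1/(16B^3)$. Indeed, the area is the absolute determinant of the three integer vectors $(|S|,|T|,e(S,T))$, which is nonzero, divided by twice the product of the three values of $|T|$.

Now scale the rectangle to a unit square. The concave chain through the $b$ points has length $O(1)$ and total turning angle $O(1)$. At some vertex, both adjacent edges have length $O(1/b)$ and the turning angle is $O(1/b)$. This gives a triangle that occupies an $O(b^{-3})$ fraction of the rectangle. Hence $b=O((ABm)^{1/3})$, and we sum over $A$ and $B$. ∎

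**Lemma 2.** *If $\varphi_G$ has $b$ breakpoints, then $O(b+1)$ ratio queries find a densest pair.*

*Proof.* We use the method of Eisner and Severance [8], starting with queries at the ends of $[1/(2n),2n]$. Consider an interval with a supporting line at each end. If either line touches $\varphi_G$ at both ends, then $\varphi_G$ is linear on the interval. Otherwise we query the ratio at which the lines cross. If $\varphi_G$ meets the lines there, it equals their minimum on the interval. If not, we split the interval at that ratio and recurse.

No two splitting ratios lie in the interior of the same linear piece, because the first would reveal the line of that piece. So there are at most $2b+1$ splits. Once $\varphi_G$ is known, we query the best $c$. A level set of the answer is a densest pair [6, Lemma 6]. ∎

Since $m\le n^2W$, the two lemmas give the upper bound.

**Theorem 1.** *For weights in $\{0,\dots,W\}$, a deterministic ratio algorithm finds $d(G)$ and a densest pair with $O(\min\{n^{4/3}W^{1/3},n^2\})$ queries.*

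## 3 Lower Bound on the Number of LPs

### 3.1 Intuition behind the example

Pairs of density $g$ correspond to triples $(s,t,e)$ on the cone $e=g\sqrt{st}$. Take $g$ of order $n$. A triple that rises at most about $n^2D^2$ above the cone can be hidden from all queries outside an interval of length about $D$. The triples of this kind for one interval fill a region of dimensions $n\times nD\times n^2D^2$. We expect it to contain an integer point as long as $D\gg n^{-4/3}$. We will show that a single graph can realize such points for a constant fraction of the intervals.

### 3.2 The construction

Let $H$ be a large even integer and let $1\le W\le\epsilon_0H^2$, where $\epsilon_0$ is a small absolute constant. Put $g_0=1000WH$. A number $g\in[g_0,2g_0]$ will be chosen later. Define

$$U(x)=\frac{3Hx-x^2}{2H^{3/2}}\quad(0\le x\le H),\qquad U(x)=\sqrt x\quad(H\le x\le2H).$$

This function is continuously differentiable and satisfies $U(x)\le\sqrt x$. Its increments $u_i=U(i)-U(i-1)$ satisfy

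$$\frac1{3\sqrt H}\le u_i\le\frac3{2\sqrt H},\qquad u_i-u_{i+1}\ge\frac1{12H^{3/2}}.\tag{1}$$

A *rounding* is an integer function $E$ on $\{0,\dots,2H\}^2$ that vanishes when $st=0$ and has $|E(s,t)-gU(s)U(t)|\le1$. Its graph has $2H$ sources, $2H$ sinks, and weights

$$w_{ij}=E(i,j)-E(i-1,j)-E(i,j-1)+E(i-1,j-1).$$

Thus $e([s],[t])=E(s,t)$. Write $w_{ij}=gu_iu_j+\varepsilon_{ij}$. Then $|\varepsilon_{ij}|\le4$, so $0\le w_{ij}\le5000W$. The sum of $\varepsilon$ over an initial segment of a row or column is at most $2$ in absolute value. (Similar matrices, proportional to $1/\sqrt{ij}$, were used in [4] to separate discrepancy from singular values.)

**Lemma 3.** *In the graph of a rounding, let $(S,T)$ have maximum weight among pairs of size $(s,t)$, where $s,t\ge1$. If $s,t\ge H/2$, then $S=[s]$ and $T=[t]$. If $t\le H/2$, then $T\subseteq[H]$, and likewise for $S$.*

*Proof.* Let $s,t\ge H/2$, and put $\alpha=|S\setminus[s]|$ and $\beta=|T\setminus[t]|$. Write $u(S)=\sum_{i\in S}u_i$. By (1),

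$$\sqrt H/6\le u(S)\le U(s)-\alpha^2/(12H^{3/2}),$$

and similarly for $T$. Therefore

$$g\,u(S)u(T)\le gU(s)U(t)-\frac{g}{72H}(\alpha^2+\beta^2).$$

Passing from $([s],[t])$ to $(S,T)$ changes the contribution of $\varepsilon$ by at most $4\alpha+4\beta+16\alpha\beta\le12(\alpha^2+\beta^2)$. As $g/(72H)>12$, we must have $\alpha=\beta=0$.

Now let $t\le H/2$. If $T$ contains some $j>H$, then it misses some $j'\le H/2$. We have $u_{j'}\ge1/\sqrt H$ and $u_j\le1/(2\sqrt H)$. So $w_{ij'}-w_{ij}\ge g/(6H)-8>0$ for all $i$, and replacing $j$ by $j'$ increases the weight. ∎

Let $G_0$ be the graph of the rounding $\lfloor gU(s)U(t)\rfloor$. For an integer point $p\in(H,2H)^2$, let $G_p$ be the graph obtained by raising this rounding by one at $p$. Only four weights change, and all their indices exceed $H$. By Lemma 3, *for every size other than $p$, the two graphs have the same maximum weight and the same maximizing pairs*. At size $p$ the maximum rises by one. Moreover,

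$$d(G_0)\le g<d(G_p).\tag{2}$$

Here only the sizes with $\min(s,t)<H/2$ need checking. They have $U(s)U(t)\le0.9\sqrt{st}$, and $\varepsilon$ contributes at most $4st\le4H\sqrt{st}$.

We next choose $g$ so that many integer points lie very near the cone. Minkowski's theorems are a standard tool for finding rational points near a curve; see [3].

**Lemma 4.** *There are $D=\Theta((WH^4)^{-1/3})$, a choice of $g$, and a set $\mathcal R\subseteq[1,1.1]$ of $\Omega(1/D)$ numbers, pairwise more than $6D$ apart, with the following property. For each $\theta\in\mathcal R$ and $j\in\{-1,0,1\}$ there are integers $s_j,t_j\in(H,2H)$ and $e_j$ such that*

$$\left|\frac{s_j}{t_j}-\theta-jD\right|\le\frac D4,\qquad 0<(-1)^j\left(e_j-g\sqrt{s_jt_j}\right)\le\frac{gHD^2}{1000}.$$

*Proof.* Choose $\theta\in[1,1.1]$ and $g\in[g_0,2g_0]$ independently and uniformly. Put $\gamma=g/(2\sqrt\theta)$ and $\delta=g\sqrt\theta/2$. For $A_1>0$ and $0<A_2,A_3<1/2$, consider the parallelepiped

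$$\mathcal B=\{(s,t,e):\ |t|\le A_1,\ \ |s-\theta t|\le A_2,\ \ |e-\gamma s-\delta t|\le A_3\}.$$

Its volume is $8A_1A_2A_3$. A nonzero integer point in it has $t\ne0$, and by symmetry we may take $t\ge1$. For fixed $t$, the probability that $\theta t$ is within $A_2$ of an integer $s$ is $O(A_2)$. Given $\theta$ and this $s$, the number $\gamma s+\delta t$ is $g$ times a fixed number that is at least $1/2$. So it is within $A_3$ of an integer with probability $O(A_3)$.

Summing over $t$, we obtain an absolute constant $v>0$ with the following property: if $A_1A_2A_3=v$, then with probability at least $1/2$ the only integer point of $\mathcal B$ is the origin. In that event, Minkowski's second theorem gives three independent integer vectors in $v^{-1}\mathcal B$. Hence every translate of $\frac3{2v}\mathcal B$ contains an integer point.

For a small absolute constant $\kappa$, take

$$\tfrac3{2v}(A_1,A_2,A_3)=\kappa^2\,(H,\ HD,\ g_0HD^2),$$

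and define $D$ by $A_1A_2A_3=v$. Then $D$ has the stated order. Also $A_2=O(H^{-1/3})$ and $A_3=O((W/H^2)^{1/3})$, so both are below $1/2$ for large $H$ and small $\epsilon_0$. Fix $g$ so that the event holds for at least half of the values of $\theta$, and select $\mathcal R$ greedily among them.

For $\theta\in\mathcal R$, center a translate at $t=3H/2$, $s=(\theta+jD)t$, $e=g\sqrt{st}+(-1)^j\kappa g_0HD^2$. Throughout this translate, $t=3H/2+O(\kappa^2H)$ and $s/t=\theta+jD+O(\kappa^2D)$. Both terms on the right of the identity

$$e-g\sqrt{st}=(e-\gamma s-\delta t)-\gamma t\left(\sqrt{s/t}-\sqrt\theta\right)^2$$

therefore vary by $O(\kappa^2g_0HD^2)$. An integer point of the translate thus has $e-g\sqrt{st}=((-1)^j\kappa+O(\kappa^2))\,g_0HD^2$. For small $\kappa$ it meets all the requirements. ∎

The points with $j=\pm1$ hide the point with $j=0$ from all distant queries.

**Lemma 5.** *Let $\theta\in\mathcal R$ and $p=(s_0,t_0)$. If $|c-\theta|>3D$, then the query $c$ has the same set of answers in $G_0$ and $G_p$. Further, $\varphi_{G_0}$ has a breakpoint within $3D$ of $\theta$.*

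*Proof.* Put $c_j=s_j/t_j$ and $\Delta=gD^2/1000$, and let $\varphi$ be either envelope. By Lemma 4, the raised value at $p$ is at most $e_0$, and the value at $(s_{\pm1},t_{\pm1})$ is at least $e_{\pm1}$. With (2), this gives

$$\varphi(x)\le g\sqrt x+\Delta\ \text{ for all }x,\qquad \varphi(c_{\pm1})\ge g\sqrt{c_{\pm1}}-\Delta.$$

The second derivative of $g\sqrt x$ is at most $-g/12$ on $[1/2,2]$, and $D/2\le c_1-c_0\le3D/2$. If $\varphi$ were linear on $[c_0,c_0+2D]$, we would have $\varphi(c_1)\le g\sqrt{c_1}+\Delta-gD^2/32$, a contradiction. So $\varphi$ has a breakpoint in $(c_0,c_0+2D)$. Similarly it has one in $(c_0-2D,c_0)$.

Take optimal prices for $c$ in $G_p$. Their line cannot touch $\varphi_{G_p}$ at $c_0$, because a breakpoint lies strictly between $c$ and $c_0$. So no pair of size $p$ is tight in either graph. The prices are valid for $G_0$, and the two graphs have the same tight pairs. By complementary slackness, they have the same optimal packings and the same optimal value. The envelopes thus agree on a neighborhood of $c$, so their supporting lines at $c$ agree as well. ∎

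It remains to remove the factor $5000$ from the weights. Put $L=5000$ and replace each vertex by $L$ copies. Between the copies of $i$ and those of $j$, place a circulant matrix with entries in $\{0,\dots,W\}$ and row sums $w_{ij}$. For $W=1$ the result is a simple unweighted graph.

**Lemma 6.** *This operation preserves the envelope. An answer for the original graph becomes an answer for the new graph when each vertex variable is shared equally among its copies.*

*Proof.* Suppose that a pair in the new graph contains a fraction $\sigma_i$ of the copies of source $i$ and a fraction $\tau_j$ of the copies of sink $j$. Its weight is at most $L\sum w_{ij}\min(\sigma_i,\tau_j)$, with equality if all fractions are $0$ or $1$. Integrating over the level sets of $(\sigma,\tau)$ shows that the two graphs have the same valid prices. Equal sharing preserves feasibility and the objective value. ∎

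**Theorem 2.** *For $W\ge1$ and weights in $\{0,\dots,W\}$, every randomized ratio algorithm that computes $d(G)$ with probability at least $2/3$ makes $\Omega(\min\{n^{4/3}W^{1/3},n^2\})$ queries in the worst case. Some such graphs have this many breakpoints. For unweighted graphs, both worst case quantities are $\Theta(n^{4/3})$.*

*Proof.* Take the largest even $H$ with $4LH\le n$, and decrease $W$ to $\lfloor\epsilon_0H^2\rfloor$ if it is larger. Apply Lemma 6 to $G_0$ and to the graphs $G_p$ of Lemma 5, and pad with isolated vertices. Fix an answer to each query in $G_0$. By Lemma 5, it is also an answer in all but at most one of the graphs $G_p$.

Suppose the algorithm makes fewer than $|\mathcal R|/3$ queries. Then for some $p$, its run on $G_0$ is also a run on $G_p$ with probability more than $2/3$. By (2), it cannot succeed with probability $2/3$ on both. The count of breakpoints also follows from Lemma 5, and Section 2 gives the matching upper bounds. ∎

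## 4 Lower Bound on the Time to Compute $d(G)$

The graphs above are dense, and an algorithm that reads their edges can solve them quickly. We now construct sparse graphs that are hard for all algorithms. The symbols of Section 3 are not carried over.

### 4.1 Intuition behind the reduction

We want a graph with about $n$ edges and almost $n^2$ nearly tied pairs, one for each assignment to a formula. We arrange the candidates in a tree. Each node chooses two counters, and their sum selects a child. A level thus multiplies the number of candidates by $M^2$ and the size by only $O(M)$.

To tie the candidates, their weights must follow $\sqrt{|S||T|}$ very accurately. This needs a polynomial of high degree, whereas edges supply only quadratic terms of one sign. Auxiliary variables are the usual way to lower the degree [14]. Here, however, they are made of vertices, and so they change $|S|$ and $|T|$. We deal with this by pairing each AND gate with an OR gate. Since $(u\wedge v)+(u\vee v)=u+v$, the gates then have a predictable total size.

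### 4.2 From polynomials to graphs

For a power of two $Q$, define

$$f(s,t)=4Q\left(\sqrt{Q+s}-\sqrt{Q+t}\right)^2.$$

Polynomials in Boolean variables are always reduced to multilinear form.

**Lemma 7.** *Fix $\lambda>0$, let $Q$ be large, and put $\zeta=Q^{-\lambda}$. Let the Boolean variables $y_i$ have positive integer sizes $(s_i,t_i)$, with $1/3\le s_i/t_i\le3$ and $\sum(s_i+t_i)\le\zeta Q$. Write $\operatorname{size}(y)=\sum y_i(s_i,t_i)$. Let $\Psi$ be a quadratic polynomial with at most $Q$ terms and $|\Psi(0)|\le1$. Suppose that its quadratic coefficients are nonpositive, and that the absolute coefficients of the terms containing $y_i$ sum to at most $\zeta Qs_i$.*

*Then $Q^{1+o(1)}$ arithmetic operations build a graph with $O(Q)$ vertices, $O(Q\log Q)$ edges and weights in $[0,2]$ such that:*

1. *if $\Psi(y)\le f(\operatorname{size}(y))-\frac12$ for some $y$, then $d(G)\ge2+1/(16Q^2)$;*
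2. *if $\Psi(y)\ge f(\operatorname{size}(y))$ for all $y$, then $d(G)\le2$.*

*Proof.* We use the fact that a set $A$ containing at most half of a hypercube has at least $|A|$ boundary edges. Put $J=\log_2(2Q)$. The graph has four kinds of edges, and parallel edges are merged.

*Core.* Take a $J$-dimensional hypercube, with $Q$ sources, $Q$ sinks and edge weights $2/J$. Subtract $\Psi(0)/(4Q)$ from one edge.

*Blocks.* Variable $y_i$ gets a block of $s_i$ sources and $t_i$ sinks. Place in it the largest hypercube that fits. Attach the remaining vertices as pendants, at most five to each cube vertex. Any bipartition of the block then cuts at least one edge for every six vertices on its smaller side. These edges have weight $\sqrt\zeta$.

*Links.* For each term $-ay_iy_j$, put total weight $a/(4Q)$ between the sources of block $i$ and the sinks of block $j$. Use as few pieces of weight at most $\zeta$ as possible, placing each on a currently least loaded source and sink. There are $O(Q)$ pieces, and each vertex carries link weight $O(\zeta)$.

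*Anchors.* Give each block vertex a private set of $\lfloor1/\zeta\rfloor$ core vertices on the opposite side. Let $\Psi_i$ be the coefficient of $y_i$. A vertex of block $i$ whose block edges weigh $\omega$ in total is joined to its private set by equal edges of total weight

$$1-\frac\omega2-\frac{\Psi_i}{4Q(s_i+t_i)}=1+o(1).$$

Let $(S,T)$ consist of the core and the blocks with $y_i=1$. Then $e(S,T)=|S|+|T|-\Psi(y)/(4Q)$, and so

$$e(S,T)-2\sqrt{|S||T|}=\frac{f(\operatorname{size}(y))-\Psi(y)}{4Q}.\tag{3}$$

This proves the first claim. For the second, suppose $d(G)>2$, and choose any pair $(S,T)$ that maximizes the left side of (3). It suffices to show that it has the form just considered.

The two largest singular values of the unmodified core are $2$ and $2-4/J$. The rest of the weight matrix has operator norm $O(J\sqrt\zeta)$. Indeed, the anchors form disjoint stars of norm $O(\sqrt\zeta)$, and the remaining part has absolute row and column sums $O(J\sqrt\zeta)$. Let $a,b\in[0,1]$ be the inner products of $1_S/\sqrt{|S|}$ and $1_T/\sqrt{|T|}$ with the uniform unit vectors on the two sides of the core. Since $\sqrt{(1-a^2)(1-b^2)}\le1-ab$,

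$$2<2ab+(2-4/J)(1-ab)+O(J\sqrt\zeta).$$

So $1-ab=O(J^2\sqrt\zeta)$. As $a^2\le|S|/Q\le1+\zeta$, and likewise for $T$, both sets have size $(1+O(J^2\sqrt\zeta))Q$.

Suppose that $j\ge1$ core vertices are missing. Then $j=o(Q)$, and adding them gains weight at least $j+j/J-1/(4Q)$. It raises $2\sqrt{|S||T|}$ by only $j(1+O(J^2\sqrt\zeta))$. Hence the whole core is present.

With the core present, the partial derivatives of $2\sqrt{|S||T|}$ are $1+O(\zeta)$. The left side of (3) is then minus half the weight of the cut block edges, plus a quantity that changes by $O(\zeta)$ when one block vertex is added or removed. If a block were split, moving its smaller part to the other side would gain at least $\sqrt\zeta/12-O(\zeta)>0$ per vertex. So no block is split. ∎

### 4.3 A tree of nearly tied candidates

Fix a clause width $\ell$, a power of two $M\ge2$, a number $\vartheta\in(0,1/2]$, and an integer $r\ge\max(\ell M+2,\,3/\vartheta)$. These are constants. We are given an $\ell$-CNF formula with distinct clauses on $2(k-1)\log_2M$ variables, where $k$ is large. The notation $\tilde O$ hides factors polynomial in $k$. Put

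$$\Lambda=2^{\lceil\sqrt k\rceil},\qquad\rho=\Lambda^{-r}.$$

Take a complete tree with $k$ levels, in which each internal node has children numbered $1,\dots,2M-1$. Each node $\nu$ has $2M$ Boolean variables $\alpha_{\nu,1},\dots,\alpha_{\nu,M},\beta_{\nu,1},\dots,\beta_{\nu,M}$, called *switches*. We write $x$ for the vector of all switches, and put

$$a_\nu=\sum_i\alpha_{\nu,i},\qquad b_\nu=\sum_i\beta_{\nu,i},\qquad n_\nu=a_\nu+b_\nu.$$

A switch $\xi$ of a node $\nu$ at level $j$ has *mass* $h_\xi=h_\nu=h_j$. The switches in the subtree of $\nu$ have total mass $Y_j$. These numbers are defined by

$$h_k=\Lambda^r,\quad Y_k=2Mh_k,\qquad h_j=4Y_{j+1},\quad Y_j=(10M-1)Y_{j+1}\quad(j<k).$$

Note that $Y_j=O(h_j)$. Let $Y=Y_1$, let $Q$ be the least power of two that is at least $Y^{1+\vartheta}$, and put $\eta=Y/Q$. We will use repeatedly that $\Lambda$ exceeds every polynomial in $k$, that $\Lambda^r=Y^{o(1)}$, and hence that $\eta=o(\rho)$.

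Let $P$ be the Taylor polynomial of $f$ at the origin of degree $r$. It is $(s-t)^2$ plus terms of degrees $i=3,\dots,r$ with coefficients $O(Q^{2-i})$. All arguments below lie in $[0,3Y]^2$, where

$$|f-P|=O(Q^2\eta^{r+1})=o(1).\tag{4}$$

The *nominal size* of an $\alpha$ switch is $h_\nu(2,1)$, and that of a $\beta$ switch is $h_\nu(1,2)$. Let $z(x)$ be the total nominal size of the switches that are on, and let $u_\nu$ be the part due to node $\nu$. Define base points by $z_{\rm root}=0$ and, for the $c$-th child $\nu'$ of a node $\nu$ at level $j$,

$$z_{\nu'}=z_\nu+u_\nu+(c-1)\cdot\tfrac32Y_{j+1}(1,1).$$

The last term is the nominal size of $c-1$ full subtrees. Put

$$\Phi(x)=\sum_\nu\big[P(z_\nu+u_\nu)-P(z_\nu)\big].$$

We want the subtrees of the children $c<n_\nu$ to be fully on, and those of the children $c>n_\nu$ to be fully off. Let $m_{\nu,c}$ be the mass that is on in the subtree of child $c$. Its *misplaced mass* is $Y_{j+1}-m_{\nu,c}$ if $c<n_\nu$, and $m_{\nu,c}$ if $c>n_\nu$. Summing over internal nodes $\nu$, with $j$ the level of $\nu$, we define the penalty

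$$\Pi(x)=\sum_\nu h_\nu\sum_{c\ne n_\nu}|c-n_\nu|\cdot(\text{misplaced mass of }c)=\sum_\nu h_\nu\Big[\sum_c(c-n_\nu)m_{\nu,c}+Y_{j+1}\binom{n_\nu}2\Big].$$

The first form shows that $\Pi\ge0$, and the second that $\Pi$ is quadratic.

**Lemma 8.** *For all $x$, $|\Phi(x)-P(z(x))|\le2\Pi(x)$.*

*Proof.* Let $v_\nu$ be the nominal size that is on in the subtree of $\nu$. By telescoping, $P(z(x))-\Phi(x)$ is the sum over internal nodes of

$$\delta_\nu=P(z_\nu+v_\nu)-P(z_\nu+u_\nu)-\sum_c\big[P(z_c+v_c)-P(z_c)\big],$$

where $c$ ranges over the children of $\nu$. If no child has misplaced mass, then $\delta_\nu=0$.

In general, remove the misplaced mass continuously, one child at a time, in decreasing order of $|c-n_\nu|$. While $v_c$ moves in direction $(2,1)$ or $(1,2)$, the derivative of $\delta_\nu$ is the difference of the derivatives of $P$ at $z_\nu+v_\nu$ and at $z_c+v_c$. Children farther from $n_\nu$ have already been corrected, and they contribute equally to both points. So the points differ by switches in at most $2|c-n_\nu|$ subtrees.

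The second derivatives of $P$ in these two directions are $\pm2+O(\eta)$. The rate of change is therefore at most $3\cdot2|c-n_\nu|Y_{j+1}\le2h_\nu|c-n_\nu|$. Summing over all moves proves the lemma. ∎

We now encode the formula. A leaf $\nu$ reads an assignment from the binary digits of $a_\omega\bmod M$ and $b_\omega\bmod M$ at its $k-1$ proper ancestors $\omega$. Let $V_\nu(x)$ be the number of clauses that this assignment violates. It is a polynomial of degree at most $\ell M$ with coefficients $\tilde O(1)$. Put

$$A(x)=1+2\sum_{\text{leaves }\nu}\alpha_{\nu,1}(1-\beta_{\nu,1})\big(V_\nu(x)-1\big),\qquad\Psi_0=\Phi+4\Pi+A.$$

Call $x$ *sorted* if, at every node, both $\alpha_{\nu,i}$ and $\beta_{\nu,i}$ are nonincreasing in $i$.

**Lemma 9.** *If the formula is unsatisfiable, then $\Psi_0(x)\ge P(z(x))+2\Pi(x)+1$ for all $x$. If it is satisfiable, then $\Psi_0(x)=P(z(x))-1$ for some sorted $x$.*

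*Proof.* In the first case $A\ge1$, and we apply Lemma 8.

In the second case, walk down from the root. At each internal node choose $a_\nu\in\{0,\dots,M-1\}$ and $b_\nu\in\{1,\dots,M\}$ to encode the next part of a satisfying assignment. Move to child $n_\nu$, turning the earlier subtrees fully on and the later ones fully off. At the leaf set $a_\nu=1$ and $b_\nu=0$. Then $\Pi=0$, so $\Phi=P(z(x))$. No other leaf contributes to $A$, so $A=-1$. ∎

### 4.4 Reducing the degree

A *chain* is a list $C=(\xi_1,\dots,\xi_d)$ of $d\le r$ distinct switches on one path from the root to a leaf. It is listed from the top down, with a fixed order inside each node. Write $x_C=\xi_1\cdots\xi_d$ and, for $d\ge2$, $\langle C\rangle=h_{\xi_{d-1}}h_{\xi_d}$. Each switch is the last element of $\tilde O(1)$ chains.

The only *wire* of a chain $(\xi)$ is $\xi$ itself. For $d\ge2$ and each wire $u$ of $(\xi_1,\dots,\xi_{d-1})$, create an AND gate and an OR gate with inputs $u$ and $\xi_d$. These $2^{d-1}$ gates are the wires of $C$. They belong to the node of $\xi_d$, and we write $\nu(g)$ for the node of a gate $g$.

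Each gate has a new Boolean variable $y_g$. Its *correct value* $y^*_g(x)$ is obtained by evaluating the circuit on $x$. One gate $g(C)$ of $C$ has correct value $x_C$. By induction on $d$, the correct values of the wires of $C$ sum to the linear form

$$L_C(x)=\xi_1+\sum_{i=2}^d2^{i-2}\xi_i.$$

A gate has integer mass $\mu_g=\rho h_{\nu(g)}$ and size $\mu_g(1,1)$. Counting chains gives

$$\text{the gates in the subtree of }\nu\text{ have total mass }\tilde O(\rho h_\nu).\tag{5}$$

The coefficient of a switch $\xi$ in the linear form $\sum_g\mu_gy_g^*(x)$ is thus an integer of order $\tilde O(\rho h_\xi)$. We define the actual size of $\xi$ by subtracting this coefficient from both coordinates of its nominal size. With $\Delta_g=y_g-y_g^*(x)$, we obtain

$$\operatorname{size}(x,y)=z(x)+\Big(\sum_g\mu_g\Delta_g\Big)(1,1).\tag{6}$$

We give the gates an energy $K=K_1+K_2+K_3$. The first part favors correct values. Put $B=\Lambda^rY$, and for a gate of $(\xi_1,\dots,\xi_d)$ put $\pi_g=\Lambda^{r+1-d}h_{\xi_{d-1}}$. Writing $u,\xi$ for the input variables of $g$, let

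$$K_1=\sum_{\rm AND}\mu_g\big[B(2-u-\xi)y_g-\pi_gy_g\big]+\sum_{\rm OR}\mu_g\big[B(u+\xi)(1-y_g)+\pi_gy_g\big].$$

The expressions multiplied by $B$ are nonnegative, and they vanish when all gates are correct.

The second part pushes a gate in the direction in which $\Pi$ pushes its subtree. For a proper ancestor $\omega$ of $\nu$, let $c(\omega,\nu)$ be the number of the child leading to $\nu$. Let

$$p_\nu(x)=\sum_\omega h_\omega\big(c(\omega,\nu)-n_\omega\big),\qquad K_2=\sum_g\mu_gy_g\,p_{\nu(g)}(x).$$

The third part pays for the effect of a gate on $P$. Let $P'$ be the derivative of $P$ in direction $(1,1)$, and put $q_\nu(x)=P'(z_\nu)$. The term $(s-t)^2$ does not contribute to $P'$. So $q_\nu$ has degree at most $r-1$ and constant term $O(\eta Y)$. Its other terms are $ax_C$, where $C=(\xi_1,\dots,\xi_d)$ lies strictly above $\nu$ and $a=O(\eta h_{\xi_d})$. Replace each such term with $d\ge2$ by

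$$a\,y_{g(C)}-|a|\Big(\sum_{g\text{ of }C}y_g-L_C(x)\Big).$$

This gives an affine function $\hat q_\nu(x,y)$ with $\hat q_\nu(x,y^*)=q_\nu(x)$. Let

$$K_3=\sum_g\mu_gy_g\,\hat q_{\nu(g)}(x,y).$$

Let $\Phi_2$ be defined like $\Phi$, with $(s-t)^2$ in place of $P$. Define the remainder

$$R(x)=(\Phi-\Phi_2)(x)+A(x)-K(x,y^*(x)).$$

**Lemma 10.** *Every nonconstant monomial of $R$ is $x_C$ for a chain $C=(\xi_1,\dots,\xi_d)$. Its absolute coefficient is at most $Y^{1+o(1)}h_{\xi_1}$ if $d=1$, is $\tilde O(1/\Lambda)\langle C\rangle$ if $d=2$, and is $\tilde O(\rho)\langle C\rangle$ if $d\ge3$.*

*Proof.* We check the summands in turn.

The term of $\Phi-\Phi_2$ for a node $\nu$ vanishes when $u_\nu=0$. So $x_C$ arises only from the node of $\xi_d$. There it comes from $O(1)$ products of $i\ge3$ affine forms, each product scaled by $O(Q^{2-i})$. Each form has coefficient $O(h_\xi)$ on $\xi$, and its absolute coefficients sum to $O(Y)$. For $d\ge2$, two factors must supply $\xi_{d-1}$ and $\xi_d$, which gives $O(\eta)\langle C\rangle$. For $d=1$ we get $O(Yh_{\xi_1})$.

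Each nonconstant monomial of $A$ arises from one leaf and has coefficient $\tilde O(1)$. This suffices because every switch has mass at least $1/\rho$.

At correct values, a chain $C$ whose first $d-1$ switches form $C'$ contributes $\mu_g\pi_g(L_C-2\xi_dL_{C'})$ to $K_1$. This is quadratic, and $\mu_g\pi_g\le h_{\xi_i}h_{\xi_d}/\Lambda$ for every $i<d$. Summing over the $\tilde O(1)$ chains ending in $\xi_d$ gives the bound for pairs. The bound for linear terms follows from (5).

At correct values, $K_2+K_3=\sum_\nu N_\nu\cdot(p_\nu+q_\nu)$. Here $N_\nu$ is a linear form in the switches of $\nu$ and its ancestors, with coefficients $\tilde O(\rho h_\nu)$. For $d\ge2$, the monomial $x_C$ comes from a monomial of $p_\nu+q_\nu$ that lacks at most one switch of $C$. That monomial ends in $\xi_{d-1}$ or $\xi_d$, so its coefficient is $O(h_{\xi_{d-1}})$. Only nodes in the subtree of the node of $\xi_d$ contribute, and their values $h_\nu$ sum to $O(h_{\xi_d})$. The total is $\tilde O(\rho)\langle C\rangle$. For $d=1$ the same count gives $\tilde O(\rho Yh_{\xi_1})$. ∎

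Obtain $\hat R(x,y)$ from $R$ by replacing $x_C$ with $y_{g(C)}$ whenever $d\ge3$. The polynomial

$$\Psi_1=\Phi_2+4\Pi+\hat R+K$$

is quadratic, and $\Psi_1(x,y^*(x))=\Psi_0(x)$. Finally, whenever a monomial $\alpha_{\nu,i}\alpha_{\nu,j}$ with $i<j$ has a positive coefficient, replace it by $\alpha_{\nu,j}$. Do the same for $\beta$, and call the result $\Psi$. Then $\Psi\ge\Psi_1$, with equality when $x$ is sorted.

**Lemma 11.** *For large $k$, the polynomial $\Psi$ satisfies the hypotheses of Lemma 7 with $\lambda=\vartheta/2$.*

*Proof.* We first check signs. Switches $\xi,\xi'$ at different nodes of a path have coefficient $\pm2h_\xi h_{\xi'}$ in $\Phi_2$ and $-4h_\xi h_{\xi'}$ in $4\Pi$. An $\alpha$ switch and a $\beta$ switch of the same node have coefficient $-2h_\nu^2$ in $\Phi_2$ and at most $h_\nu^2$ in $4\Pi$. By Lemma 10, adding $\hat R$ leaves these totals negative. The last step of the construction removed any positive coefficients on the other pairs of switches.

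The quadratic coefficients of $K_1$ are negative. In $p_\nu+\hat q_\nu$, gates have nonpositive coefficients, and a switch $\xi$ above $\nu$ has coefficient $-h_\xi+\tilde O(\eta h_\xi)<0$. This settles $K_2+K_3$.

A variable at node $\nu$ occurs in $K$ only in the summands of gates $g$ in the subtree of $\nu$. Each such summand has $\tilde O(1)$ terms, with coefficients $O(B\mu_g)$. In $\Phi_2+4\Pi$, the absolute coefficients involving $\xi$ sum to $O(Yh_\xi)$. With (5) and Lemma 10, it follows that the absolute coefficients involving any variable sum to at most $Y^{1+o(1)}$ times its mass.

There are $\tilde O(Y)$ terms, the total size is $O(Y)$, and $Y^{1+o(1)}\le Q^{1-\vartheta/2}$. The ratio of the two coordinates of a size is $1$, $2+o(1)$ or $1/2-o(1)$. Finally, $\Psi(0)=1$. ∎

It remains to show that incorrect gate values gain less than the spare penalty in Lemma 9.

**Lemma 12.** *For large $k$ and all $x,y$,*

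$$\Psi_1(x,y)-P(\operatorname{size}(x,y))\ \ge\ \Psi_0(x)-P(z(x))-\Pi(x).$$

*Proof.* Fix $x$ and $y$. Starting at the root, move from $\nu$ to its child $n_\nu$ for as long as that child exists. Call the visited nodes *active*. For any node $\nu$, let $\omega$ be the last active node on the path from the root to $\nu$, and put $H_\nu=h_\omega\ge h_\nu$.

If $\nu$ is active, then $p_\nu=0$. Otherwise the terms of $p_\nu$ above $\omega$ vanish, and those below $\omega$ total at most $h_\omega/4$ in absolute value. So $p_\nu$ has the sign of $c(\omega,\nu)-n_\omega$, and

$$H_\nu/2\le|p_\nu|\le2h_\omega|c(\omega,\nu)-n_\omega|.$$

Call a switch of $\nu$ *stray* if it is on and $p_\nu>0$, or if it is off and $p_\nu<0$. Stray switches are misplaced at an active node, so

$$\sum_{\xi\text{ stray}}h_\xi|p_{\nu(\xi)}|\le2\Pi.\tag{7}$$

Call a gate *wrong* if $\Delta_g\ne0$. Let $X$ be the mass of the stray switches, let $Z$ be the mass of the wrong gates, and put

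$$\Gamma=\sum_{g\text{ wrong}}\mu_gH_{\nu(g)}.$$

For an active node $\omega$, the variables at nodes with $H_\nu\le h_\omega$ lie in the subtree of $\omega$ and have total mass $O(h_\omega)$. Expand $Z^2$ and $X^2$, charging each pair to a member with the larger value of $H$. This gives $Z^2=O(\Gamma)$ and $X^2=O(\Pi)$.

*The change in $P$.* If $\omega$ is the last active node on the path to $\nu$, then $z_\nu-z_\omega=O(H_\nu)$. The difference $z(x)-z_\omega$ is due to the subtree of $\omega$ and to stray switches. Hence $z(x)-z_\nu=O(H_\nu+X)$. The gradient of $P'$ is $O(\eta)$, so (6) gives

$$P(\operatorname{size}(x,y))-P(z(x))=\sum_g\mu_g\Delta_g\,q_{\nu(g)}+O(\eta)(\Gamma+ZX+Z^2).\tag{8}$$

The error term is $O(\eta)(\Gamma+\Pi)$.

*The change in $\Psi_1$.* When $y^*$ is replaced by $y$, the change in $K_3$ is

$$\sum_g\mu_g\Delta_g\,q_{\nu(g)}+\sum_g\mu_gy_g\big(\hat q_{\nu(g)}-q_{\nu(g)}\big).$$

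The first sum cancels the sum in (8). A wrong gate $g'$ changes $\hat q_\nu$ by $O(\eta h_{\nu(g')})$, and only for $\nu$ below $\nu(g')$. By (5), the second sum is $\tilde O(\eta)\Gamma$.

A gate of a chain $C$ of length $d\le r$ has $\mu_g\pi_g=\Lambda^{1-d}\langle C\rangle\ge\Lambda\rho\langle C\rangle$. By Lemma 10, its coefficient in $\hat R$ is $o(\mu_g\pi_g)$. Therefore

$$\Psi_1(x,y)-P(\operatorname{size}(x,y))-\Psi_0(x)+P(z(x))\ \ge\ \sum_{g\text{ wrong}}F_g-\tilde O(\eta)(\Gamma+\Pi),\tag{9}$$

where

$$F_g=(\text{the }B\text{ term of }g\text{ in }K_1)+\mu_g\Delta_g\big(p_{\nu(g)}\mp\pi_g\big)-o(\mu_g\pi_g).$$

The sign is minus for AND gates and plus for OR gates.

*Grouping the wrong gates.* Call a wrong gate a *fault* if its value differs from its operation applied to the actual values of its inputs. A wrong gate that is not a fault has a wrong gate as its input $u$. By monotonicity, the two errors have the same sign. Following these inputs back partitions the wrong gates into groups, each headed by one fault.

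Let $g$ be a fault at node $\nu$, and let $\xi$ be the last switch of its chain. The other gates $g'$ of its group have chains that properly extend that of $g$. Hence

$$\pi_{g'}\le\pi_g/\Lambda,\qquad p_{\nu(g')}=p_\nu+O(h_\nu),\qquad H_{\nu(g')}\le H_\nu.$$

Also $h_\nu\le\pi_g/\Lambda$, and by (5) the group has mass $\bar\mu$ with $\mu_g\le\bar\mu=\tilde O(\mu_g)$. Its contribution to the sum in (9) is thus at least

$$(\text{the }B\text{ term of }g)\ \mp\ \Delta_g\mu_g\pi_g-o(\mu_g\pi_g)+\bar\mu\,\Delta_g\,p_\nu.\tag{10}$$

Suppose first that $g$ is an AND gate with value $1$ or an OR gate with value $0$. As $g$ is a fault, its $B$ term is at least $B\mu_g$. This dominates (10), since $\pi_g\le B/\Lambda$ and $p_\nu=O(Y)$. So (10) is at least $\mu_gH_\nu/2$.

Otherwise $g$ is an AND gate with $\Delta_g=-1$ and $\xi=1$, or an OR gate with $\Delta_g=1$ and $\xi=0$. Then (10) is at least $\mu_gh_\nu+\bar\mu\Delta_gp_\nu$. If $\xi$ is not stray, then $\Delta_gp_\nu=|p_\nu|$. Whether or not $\nu$ is active, we again get at least $\mu_gH_\nu/2$. If $\xi$ is stray, we get at least $\mu_gH_\nu/2-\tilde O(\rho)h_\xi|p_\nu|$.

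Each switch ends $\tilde O(1)$ chains, so by (7) the losses from stray switches total $\tilde O(\rho)\Pi$. Put $\Gamma_0=\sum_{g\text{ a fault}}\mu_gH_{\nu(g)}$. The grouping gives $\Gamma=\tilde O(\Gamma_0)$. The right side of (9) is therefore at least

$$\big(\tfrac12-\tilde O(\eta)\big)\Gamma_0-\tilde O(\rho+\eta)\Pi\ \ge\ -\Pi.\qquad∎$$

We can now complete the reduction.

**Theorem 3.** *Assume SETH. For no $\epsilon>0$ can $d(G)$ be computed in time $O(n^{2-\epsilon})$ on directed graphs with $n$ vertices, at most $n$ edges, and positive integer edge weights at most $n^3$. The same holds for approximating $d(G)$ within a factor $1+n^{-2}$.*

*Proof.* Given an $\ell$-CNF formula on $N$ variables, add $O(1)$ dummy variables and construct $\Psi$. If the formula is unsatisfiable, Lemmas 9 and 12 give $\Psi\ge P(\operatorname{size})+1$ everywhere. If it is satisfiable, the sorted vector of Lemma 9, with correct gates, gives $\Psi=P(\operatorname{size})-1$. By (4) and Lemmas 7 and 11, we obtain a graph with $d(G)\le2$ in the first case and $d(G)\ge2+1/(16Q^2)$ in the second.

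Multiply the weights by a sufficiently large constant times $Q^3$, round them down, and delete edges of weight zero. Rounding changes the density by at most the number of vertices, which is $O(Q)$. A relative gap of $\Omega(Q^{-2})$ remains. Add isolated vertices until $n=\lceil Q^{1+\vartheta}\rceil$. For large $N$ there are at most $n$ edges, the weights are at most $n^3$, and a $(1+n^{-2})$-approximation separates the two cases.

All numbers in the construction are rationals with $O(\log Q)$ bits, and each tree node requires $\tilde O(1)$ work. So the reduction takes time $O(n)$. Since $Y\le(10M)^k\Lambda^r$,

$$\log_2n\le(1+\vartheta)^2\Big(1+\frac4{\log_2M}\Big)\frac N2+o(N).$$

We may assume $\epsilon<1$. Choose $\vartheta$ small and $M$ large, depending only on $\epsilon$, so that $n^{2-\epsilon}=O(2^{(1-\epsilon/4)N})$. An $O(n^{2-\epsilon})$ time algorithm would then solve $\ell$-SAT within this bound for every $\ell$, contradicting SETH. ∎

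*Remark 1.* The exponent $2$ is optimal for the approximation problem in Theorem 3. Following [16, 17], consider $2e(S,T)/(|S|/\sqrt c+\sqrt c\,|T|)$. It equals the density of the pair divided by $\cosh\big(\frac12\ln\frac{|S|}{c|T|}\big)$. It can be maximized to inverse polynomial accuracy with $O(\log n)$ maximum flows. Trying $O(n\log n)$ values of $c$, with logarithms about $1/n$ apart, gives a $(1+n^{-2})$-approximation. By [7], this takes randomized time $n^{2+o(1)}$ on the graphs of the theorem. The reduction also applies to randomized algorithms, under the randomized form of SETH.

## 5 Conclusion

Among ratio algorithms, Charikar's $O(n^2)$ linear programs can be reduced to $O(n^{4/3})$ for unweighted graphs, and no further. With weights as large as $n^2$, his count is optimal up to a constant factor. Under SETH, no other method brings the weighted problem polynomially below quadratic time, even on sparse graphs. In particular, it cannot be solved with $n^{1-\epsilon}$ maximum flow computations on networks of comparable size and subquadratic additional work.

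Two questions remain. Theorem 3 uses edge weights, and it does not determine the running time needed for unweighted graphs. For sparse weighted graphs, it would be interesting to know whether the exact density, like its $(1+n^{-2})$-approximation, can be computed in time $n^{2+o(1)}$.
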